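# A RANK ARGUMENT FOR THE SPARSITY OF SPARSE BAYESIAN LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A theorem of Wipf and Rao states that the sparse Bayesian learning algorithm is globally convergent and that its stable fixed points are sparse. We give a short, self-contained proof. At a local maximum of the evidence, the second derivative test shows that squaring the entries of a Gram matrix of the active dictionary columns cannot raise its rank. This forces those columns to be linearly independent, apart from parallel copies. The argument needs no auxiliary optimization problem, linear programming or convex duality. It also shows that parallel columns are the only possible source of non-sparse local maxima.

## 1. INTRODUCTION

Basis selection asks for a description of a signal by a few elements of a large dictionary. The usual model is

$$t=\Phi w+\epsilon, \tag{1}$$

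where $t\in\Re^N$ is observed, $\Phi=[\phi_1,\ldots,\phi_M]$ is the dictionary, $w$ holds the unknown weights, and $\epsilon$ is noise. Typically $M\gg N$. Sparse Bayesian learning (SBL), introduced by Tipping [1], assigns each weight a prior variance and fits these variances to the data. Wipf and Rao [2] justified its use for basis selection with the theorem that its EM iteration is globally convergent and that the stable fixed points have at most $N$ nonzero entries.

Their sparsity proof shows that one term of the cost function is convex, constructs a polytope on which the other term is constant, and then invokes two theorems on extreme points and basic feasible solutions. The journal version [3] and later extensions such as [4] follow the same route. A second approach [5, 6] uses convex duality to turn SBL into a regression problem with a concave penalty, whose minima are then analyzed. For convergence, [2] appeals to general EM theory.

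In this paper, we replace these constructions by a comparison of the ranks of the two terms in the Hessian. The Hessian itself is known. Faul and Tipping [7] studied it, and the form used here appears in Xiao and Slock [8, Eq. (8)], who assume its definiteness as a regularity condition. Rank bounds from second-order optimality are used for other sparsification problems by Friedland [9], and dimensions of entrywise squares are a familiar tool in coding theory [10]. What we contribute is the resulting proof of sparsity. For convergence we use the classical ascent argument [11, 12, 13], written out so that it covers zero variances.

## 2. SPARSE BAYESIAN LEARNING

We first recall the cost function and then the iteration. The noise variance $\sigma^2>0$ is fixed, as in the analysis and experiments of [2]; Section 4.3 lets it vary. Zero columns of $\Phi$ affect neither the evidence nor the estimated weights, so we delete them. Otherwise $\Phi$ and $t$ are arbitrary.

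### 2.1. The Evidence

SBL takes $\epsilon\sim\mathcal N(0,\sigma^2I)$ and, independently, $w\sim\mathcal N(0,\Gamma)$, where $\Gamma=\mathrm{diag}\{\gamma\}$ and $\gamma\ge0$. Up to a constant, the log evidence $\log p(t|\gamma)$ is

$$\mathcal L(\gamma)=-\tfrac12\log|\Sigma_t|-\tfrac12t^T\Sigma_t^{-1}t,\qquad \Sigma_t=\sigma^2I+\sum_{i=1}^M\gamma_i\phi_i\phi_i^T. \tag{2}$$

We write $S=\{i:\gamma_i>0\}$, call the columns indexed by $S$ *active*, and set

$$G_{ij}=\phi_i^T\Sigma_t^{-1}\phi_j,\qquad q_i=\phi_i^T\Sigma_t^{-1}t. \tag{3}$$

### 2.2. The Algorithm

Given $t$, the weight $w_i$ is gaussian with mean $\mu_i=\gamma_iq_i$ and variance $\gamma_i-\gamma_i^2G_{ii}$. The vector $\mu$ is the SBL estimate of $w$. The algorithm iterates $\gamma^{k+1}=T(\gamma^k)$, where

$$T_i(\gamma)=E[w_i^2\,|\,t,\gamma]=\gamma_i+\gamma_i^2(q_i^2-G_{ii}). \tag{4}$$

The last expression, which also appears in [14, 15], shows that $T$ is continuous on the closed orthant $\gamma\ge0$.

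## 3. GLOBAL CONVERGENCE AND SPARSITY

We call $\gamma$ *sparse* if its active columns are linearly independent. Both $\gamma$ and $\mu$ then have at most $N$ nonzero entries, which is the conclusion sought in [2]. *Global convergence* has its standard meaning from EM theory [12, 13]: from every starting point, the iterates are bounded and all their limit points are fixed points.

In [2], stable fixed points are identified with local maxima of $\mathcal L$. One may also take them to be the *attracting* fixed points, those to which all trajectories starting sufficiently near converge. We cover both readings, using one lemma for each half of the theorem.

**Lemma 1:** If $T(\gamma)\ne\gamma$, then $\mathcal L(T(\gamma))>\mathcal L(\gamma)$.

*Proof:* Let $\gamma'=T(\gamma)$, and let $E$ denote posterior expectation under $\gamma$. In this posterior, $w_S$ has a density and the other weights vanish, so $\gamma'$ also has support $S$. Put $r_i=\gamma_i'/\gamma_i$ for $i\in S$. Bayes' rule, Jensen's inequality and $E[w_i^2]=\gamma_i'$ give, in turn,

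$$\mathcal L(\gamma')-\mathcal L(\gamma)=\log E\,\frac{p(w_S|\gamma')}{p(w_S|\gamma)}\ \ge\ E\log\frac{p(w_S|\gamma')}{p(w_S|\gamma)}=\frac12\sum_{i\in S}(r_i-1-\log r_i). \tag{5}$$

The sum is positive unless every $r_i=1$. ∎

**Lemma 2:** Let $\gamma$ be a local maximum of $\mathcal L$, and let $B\subseteq S$ index a basis for the span of the active columns. Then every active column is parallel to some $\phi_j$ with $j\in B$.

*Proof:* Since $\partial\log|\Sigma_t|/\partial\gamma_j=G_{jj}$ and $\partial\Sigma_t^{-1}/\partial\gamma_j=-\Sigma_t^{-1}\phi_j\phi_j^T\Sigma_t^{-1}$, we have

$$2\frac{\partial\mathcal L}{\partial\gamma_i}=q_i^2-G_{ii},\qquad 2\frac{\partial^2\mathcal L}{\partial\gamma_i\partial\gamma_j}=G_{ij}^2-2q_iG_{ij}q_j. \tag{6}$$

Restrict all indices to $S$, and put $Q=\mathrm{diag}\{q\}$ and $a_i=\Sigma_t^{-1/2}\phi_i$. Then $G$ is the Gram matrix of the vectors $a_i$. Its entrywise square $G\circ G$ is the Gram matrix of the matrices $a_ia_i^T$ in the trace inner product.

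The active variances are free to move in both directions, so the second derivative test gives

$$0\preceq G\circ G\preceq 2\,QGQ. \tag{7}$$

Every null vector of $QGQ$ is therefore a null vector of $G\circ G$, and so

$$\dim\mathrm{span}\{a_ia_i^T:i\in S\}=\mathrm{rank}(G\circ G)\le\mathrm{rank}\,G=|B|. \tag{8}$$

The vectors $a_j$, $j\in B$, are independent, so the rank of $\sum_{j\in B}c_ja_ja_j^T$ equals the number of nonzero $c_j$. In particular, the $|B|$ matrices $a_ja_j^T$ are independent, and by (8) every $a_ia_i^T$ is a combination of them. Since $a_ia_i^T$ has rank one, the combination has a single term. Thus $a_i$ is parallel to some $a_j$, and $\phi_i$ is parallel to $\phi_j$. ∎

Parallel columns are redundant in the model: if $\phi_i=c\phi_j$, then $\Sigma_t$ depends on $\gamma_i$ and $\gamma_j$ only through $\gamma_j+c^2\gamma_i$. We *merge* them by replacing $(\gamma_i,\gamma_j)$ with $(0,\gamma_j+c^2\gamma_i)$. This preserves $\Sigma_t$, and hence both $\mathcal L$ and the reconstruction $\Phi\mu=t-\sigma^2\Sigma_t^{-1}t$.

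**Theorem:** SBL converges globally and has only sparse stable fixed points. Precisely:

(a) For every $\gamma^0\ge0$, the iterates are bounded, $\mathcal L(\gamma^k)$ is nondecreasing and convergent, and every limit point is a fixed point.

(b) Every local maximum of $\mathcal L$ is sparse once its parallel active columns, if any, are merged. In particular, if $\Phi$ has no parallel columns, all local maxima are sparse.

(c) For any $\Phi$, every strict local maximum and every attracting fixed point is sparse.

*Proof:* (a) For each $i$,

$$e^{-2\mathcal L(\gamma)}\ge|\Sigma_t|\ge|\sigma^2I+\gamma_i\phi_i\phi_i^T|=\sigma^{2N}+\sigma^{2N-2}\gamma_i\|\phi_i\|^2. \tag{9}$$

By Lemma 1, $\mathcal L(\gamma^k)$ is nondecreasing. By (9), it has a finite limit $\mathcal L^*$ and the iterates are bounded. If a subsequence $\gamma^{k_n}$ tends to $\bar\gamma$, then $\gamma^{k_n+1}\to T(\bar\gamma)$. Hence $\mathcal L(T(\bar\gamma))=\mathcal L^*=\mathcal L(\bar\gamma)$, and Lemma 1 gives $T(\bar\gamma)=\bar\gamma$.

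(b) By Lemma 2, merging leaves only the independent columns indexed by $B$.

(c) A strict local maximum has no parallel active columns, since shifting variance between them would keep $\mathcal L$ constant. It is therefore sparse by (b). Now let $\gamma^*$ be attracting. Any nearby $\gamma\ne\gamma^*$ has a trajectory converging to $\gamma^*$, so $\gamma$ is not fixed. Lemma 1 gives $\mathcal L(\gamma)<\mathcal L(T(\gamma))\le\mathcal L(\gamma^*)$. Thus $\gamma^*$ is a strict local maximum. ∎

## 4. FURTHER RESULTS

The proof is complete. The following observations concern its scope.

### 4.1. Parallel Columns

The merging in (b) cannot be omitted. Take $N=1$, $\Phi=[1\ \ 1]$ and $t^2>\sigma^2$. Every $\gamma\ge0$ with $\gamma_1+\gamma_2=t^2-\sigma^2$ is a global maximum, and in the interior of this segment both $\gamma$ and $\mu$ have two nonzero entries.

Lemma 3 of [2], which asserts sparsity of all local maxima, therefore needs a qualification. Its proof places all maximizers of a convex function at extreme points, which can fail without strict convexity. The journal version [3] says instead that each local optimum is achieved at a sparse solution. Part (b) contains that statement and shows that the original wording is correct for every dictionary without parallel columns.

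### 4.2. Stability and Limits

The conclusion of (b) also holds for fixed points that are stable in Lyapunov's sense. Let $H=G\circ G-2QGQ$, restricted to $S$. The map $T$ preserves the set of vectors with support $S$. By (4) and (6), its Jacobian on that set at a fixed point is $I+\Gamma_S^2H$, which is similar to $I+\Gamma_SH\Gamma_S$. The classical linearization criterion says that a fixed point of a smooth map is Lyapunov unstable if the Jacobian has an eigenvalue of modulus greater than one. Stability thus forces $H\preceq0$, which is all that the proof of Lemma 2 uses.

Like the EM theory invoked in [2], part (a) does not assert that the limit point is always unique. It is unique whenever some limit point $\gamma^*$ is an isolated fixed point. Indeed, (a) and continuity give $\|T(\gamma^k)-\gamma^k\|\to0$. For each small $\delta>0$, the shell $\delta\le\|\gamma-\gamma^*\|\le2\delta$ contains no fixed point and hence only finitely many iterates. The steps eventually become too short to cross it, so the sequence ultimately stays within $\delta$ of $\gamma^*$.

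### 4.3. Learning the Noise Variance

Suppose that each step also applies the EM update $\sigma'^2=E\|t-\Phi w\|^2/N$. Using the joint density of $(t,w_S)$ in place of the prior in (5) adds the term $\frac N2(\rho-1-\log\rho)$, where $\rho=\sigma'^2/\sigma^2$. So Lemma 1 holds for the pair $(\gamma,\sigma^2)$. Lemma 2 applies unchanged, since a joint local maximum is a local maximum in $\gamma$.

The same proof then gives (b) and (c) at all points with $\sigma^2>0$, and (a) for every run in which $\sigma^2$ stays bounded away from zero. Near $\sigma^2=0$ the evidence itself can be unbounded, for example when $t=0$.

## 5. CONCLUSIONS

The sparsity of SBL follows from the single inequality (7). The data term supplies curvature of rank at most $N$, and at a maximum this must dominate the curvature of the log determinant. The polytope of [2] extends along the null directions of the same data term, but comparing ranks removes the need to construct it or to study its extreme points. The comparison also settles the case of non-strict maxima. Together with the ascent inequality (5), it proves the whole theorem from Jensen's inequality, calculus and linear algebra.
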